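# Optimistic Policy Optimization with Shifted Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a constant $b$ to every cost of a finite-horizon MDP does not change the learning problem. We ask whether it changes the performance of POMD, the optimistic policy optimization algorithm of Shani, Efroni, Rosenberg and Mannor (2020). Its known regret bound under adversarial costs, bandit feedback and unknown transitions is $\tilde O(K^{2/3})$. We show that the same algorithm, run on the costs $c+1$, has regret $\tilde O(\sqrt K)$ with no exploration bonus. When $S\ge HA$ the leading term is $\tilde O(\sqrt{S^2AH^3K})$, a factor $\sqrt H$ below the best published bound we know against an adaptive adversary. We then determine the optimally tuned regret for every $b\in[-1,1]$, up to logarithms. It is $|b|K$ below a window of width $K^{-1/3}$ around zero, $K^{2/3}$ inside the window, and $\sqrt{K/b}$ above it.

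## 1 Introduction

Policy optimization methods run a separate mirror descent update at each state. Shani et al. (2020) proved that one such method, POMD, has regret $\tilde O(K^{2/3})$ over $K$ episodes of an unknown adversarial MDP with bandit feedback. The obstacle to a $\sqrt K$ bound is a state that the comparator visits often and the learner rarely, since the estimates there have large variance. Later methods overcame it with new components: dilated bonuses (Luo et al., 2021), regularized $Q$-functions (Li and Tsuchiya, 2026a), or new estimators (Kulkarni et al., 2026; Levy et al., 2026).

We keep the original algorithm and examine a choice that looks like a convention, namely that costs lie in $[0,1]$. Every episode has exactly $H$ steps, so replacing $c$ by $c+b$ changes no comparison between policies. The estimator of POMD, however, shrinks costs toward zero, so the algorithm can detect the shift. *How does the regret of POMD depend on the origin of the cost scale?*

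Up to logarithms and factors depending on the size of the MDP, the answer is

$$
\rho(b,K)=\begin{cases}|b|K, & -1\le b\le -K^{-1/3},\\ K^{2/3}, & |b|\le K^{-1/3},\\ \sqrt{K/b}, & K^{-1/3}\le b\le 1.\end{cases}
$$

Our results are as follows.

1. POMD attains $\rho(b,K)$ with high probability against an adaptive adversary. In particular, adding $1$ to each observed cost and retuning gives $\sqrt K$ regret (Section 6).
2. For no $b$ does any choice of the two parameters of POMD improve on $\rho(b,K)$ by more than a factor $\ln^3K$. This holds already with two states, two actions and horizon three (Section 7).

**Table 1.** Leading terms for adversarial costs, bandit feedback and unknown transitions, without logarithms. All bounds are converted to $S$ states per step.

| Algorithm | Regret | Policy based | Main component |
|---|---|---|---|
| Shani et al. (2020) | $\sqrt{S^2AH^4}\,K^{2/3}$ | yes | POMD |
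| Jin et al. (2020) | $\sqrt{S^2AH^4K}$ | no | upper occupancy bounds |
| Luo et al. (2021) | $\sqrt{S^2AH^6K}$ | yes | dilated bonuses |
| Li and Tsuchiya (2026a) | $\sqrt{S^2AH^4K}$ | yes | regularized $Q$-functions |
| Kulkarni et al. (2026) | $\sqrt{SAH^6K}$ | yes | delayed resampling |
| Levy et al. (2026) | $\sqrt{SAH^{4.5}K}$ | yes | self-normalized blocks |
| Li and Tsuchiya (2026b) | $\sqrt{SAH^3K}$ | no | gradual loss delivery |
| **This paper**, $A\le H^2S$ | $\sqrt{S^2AH^4K}$ | yes | POMD on $c+1$ |
| **This paper**, $S\ge HA$ | $\sqrt{S^2AH^3K}$ | yes | POMD on $c+1$ |

## 2 Preliminaries

**Adversarial MDPs.** There are $H$ steps, $S$ states per step, $A\ge2$ actions, a fixed initial state $x_1$ and an unknown kernel $p$. A *state* $x=(h,s)$ includes its step, and a *pair* is $z=(x,a)$. There are $K\ge2$ episodes. Before episode $k$, the adversary chooses costs $c^k(z)\in[0,1]$, possibly depending on the past. The learner follows a policy $\pi_k$, visits pairs $z_1^k,\dots,z_H^k$, and observes only their costs. With $V^{k,\pi}$ the value of $\pi$ under $c^k$,

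$$\mathrm{Regret}=\max_\pi\sum_{k=1}^K\big(V^{k,\pi_k}(x_1)-V^{k,\pi}(x_1)\big).$$

**Notations and Definitions.** The expectation $\mathbb E_k$ conditions on the first $k-1$ episodes and on $c^k$. The visitation probabilities of $\pi$ are $d^\pi(x)$ and $w^\pi(z)$, and those of $\pi_k$ are $d_k$ and $w_k$. We write $P_k(\cdot\mid\cdot)$ for the probability of reaching one state or pair from another under $\pi_k$ and $p$. The indicator that episode $k$ visits $z$ is $I_k(z)$. The count $n_k(z)$ is the number of earlier visits to $z$, or $1$ if there were none. We put

$$L=\ln(HSAK/\delta),\qquad N_k=\sum_z\frac{w_k(z)}{n_k(z)},\qquad b^\pm=\max\{\pm b,0\}.$$

The symbols $\lesssim$ and $O$ hide absolute constants, and $\tilde O$ also hides powers of $L$.

**Confidence Sets.** Before episode $k$, the learner forms a nonempty closed set $\mathcal P_k(z)$ of next-state distributions for each pair. Their product is $\mathcal P_k$. Episode $k$ is *valid* if $p\in\mathcal P_k$ and every $\hat p\in\mathcal P_k$ satisfies

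$$|\hat p(x'|z)-p(x'|z)|\le\epsilon_k(x'|z):=C_0\Big(\sqrt{\frac{p(x'|z)L}{n_k(z)}}+\frac{L}{n_k(z)}\Big),\tag{2.1}$$

where $C_0\ge1$ is an absolute constant. We assume only that all episodes are valid with probability at least $1-\delta$. This holds for the empirical Bernstein sets of POMD (Shani et al., 2020, Appendix C.1; Jin et al., 2020, Lemma 8). It also holds for a known model, $\mathcal P_k=\{p\}$. In a valid episode, Cauchy–Schwarz gives

$$e_k(z):=\max_{\hat p\in\mathcal P_k}\|\hat p(\cdot|z)-p(\cdot|z)\|_1\le\min\Big\{2,\;2C_0\sqrt{SL/n_k(z)}\Big\}.\tag{2.2}$$

**Mirror Descent.** Let $q_1$ be uniform on the actions and $q_{k+1}(a)\propto q_k(a)e^{-\eta\ell_k(a)}$. The standard bound for exponential weights states that, for every distribution $q$,

$$\sum_k\langle \ell_k,q_k-q\rangle\le\frac{\ln A}{\eta}+\sigma\eta\sum_{k,a}q_k(a)\ell_k(a)^2.\tag{2.3}$$

Here $\sigma=1/2$ if all $\ell_k(a)\ge0$, and $\sigma=1$ if all $\eta\ell_k(a)\ge-1$.

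## 3 Related Work

**Policy Optimization in Adversarial MDPs:** Neu et al. (2010) obtained $\sqrt K$ regret without bonuses when the model is known and every policy reaches every state with probability bounded below. Luo et al. (2021) removed both assumptions, and theirs is the closest earlier work. They identified the comparator-weighted variance as the obstacle and cancelled it with an explicit bonus. We cancel the same term using a bias that POMD already has. Related cancellations appear in Agarwal et al. (2017) and Lee et al. (2020). For known transitions, Schlisselberg et al. (2026) add an explicit optimistic term to a reward estimator.

**Dependence on the Size of the MDP:** The lower bound for all algorithms is $\Omega(\sqrt{SAH^3K})$ (Jin et al., 2018). Several recent papers reach or approach it (Kulkarni et al., 2026; Zhang, 2026; Levy et al., 2026; Li and Tsuchiya, 2026b). The last two state their results for an oblivious adversary. Our bound keeps the linear dependence on $S$ of POMD and is not minimax optimal. For an adaptive adversary, the best published bound we know is the one given by the analysis of Jin et al. (2020).

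**The Origin of the Cost Scale:** The estimator of POMD combines implicit exploration (Kocák et al., 2014; Neu, 2015) with the upper occupancy bounds of Jin et al. (2020). It is classical that importance weighting behaves differently for gains and losses (Bubeck and Cesa-Bianchi, 2012), and our bound for negative $b$ quantifies this effect. Offsets are also known to affect exploration in policy gradient methods (Chung et al., 2021) and in deep $Q$-learning (Sun et al., 2022). The loss shifting of Jin et al. (2021) is a different device: it is used in the analysis and leaves the iterates unchanged.

## 4 POMD with Shifted Costs

Algorithm 1 is Algorithm 3 of Shani et al. (2020), applied to $\tilde c^k=c^k+b$.

> **Algorithm 1** (POMD with shift $b\in[-1,1]$)
>
> **Require:** $\eta,\gamma>0$. The policy $\pi_1$ is uniform.
>
> **For** $k=1,\dots,K$:
>
> 1. Follow $\pi_k$ for one episode.
> 2. Let $u_k(x)$ be the largest probability that $\pi_k$ reaches $x$ under a kernel in $\mathcal P_k$. Put $u_k(x,a)=u_k(x)\pi_k(a|x)$ and
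> $$\hat c^k(z)=\frac{(c^k(z)+b)\,I_k(z)}{u_k(z)+\gamma}.$$
> 3. *Policy evaluation.* With $V^k=0$ after step $H$, compute backward
> $$Q^k(z)=\hat c^k(z)+\min_{\hat p\in\mathcal P_k(z)}\langle\hat p,V^k\rangle,\qquad V^k(x)=\langle Q^k(x,\cdot),\pi_k(\cdot|x)\rangle.$$
> 4. *Policy improvement.* Set $\pi_{k+1}(a|x)\propto\pi_k(a|x)e^{-\eta Q^k(x,a)}$.

To see what the shift does, suppose the model is known. Then

$$\mathbb E_k\hat c^k(z)=c^k(z)+b-\big(c^k(z)+b\big)\frac{\gamma}{w_k(z)+\gamma}.$$

The constant $b$ has no effect on the update. The last term acts as a bonus for rarely visited pairs. For $b=0$ the adversary can remove this bonus by setting a cost to zero, and for $b<0$ it can reverse its sign. For $b>0$ it can do neither.

## 5 Regret Decomposition

We use the extended value difference lemma in the following form.

**Lemma 1** (Shani et al., 2020, Lemma 1). *Let $Q$ be any function on pairs and $\pi'$ any policy. Let $V(x)=\langle Q(x,\cdot),\pi'(\cdot|x)\rangle$, with $V=0$ after step $H$. If $V^\pi$ is the value of a policy $\pi$ under costs $c$ and kernel $p$, then*

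$$V(x_1)-V^\pi(x_1)=\sum_x d^\pi(x)\langle Q(x,\cdot),(\pi'-\pi)(\cdot|x)\rangle+\sum_z w^\pi(z)\big(Q(z)-c(z)-\langle p(\cdot|z),V\rangle\big).$$

Let $\tilde V^{k,\pi}$ and $\tilde Q^{k,\pi}$ denote true values under $\tilde c^k$. The regret is the same under $c^k$ and $\tilde c^k$. By Lemma 1, the regret against $\pi$ is therefore the sum of

$$
\begin{aligned}
\text{(i)}&=\sum_k\big(\tilde V^{k,\pi_k}(x_1)-V^k(x_1)\big),\\
\text{(ii)}&=\sum_x d^\pi(x)\sum_k\langle Q^k(x,\cdot),(\pi_k-\pi)(\cdot|x)\rangle,\\
\text{(iii)}&=\sum_z w^\pi(z)\sum_k\big(Q^k(z)-\tilde c^k(z)-\langle p(\cdot|z),V^k\rangle\big).
\end{aligned}
$$

Following Shani et al., we call these the bias, OMD and optimism terms.

## 6 Upper Bounds on the Regret

The next theorem is our main result. Its full proof is in Appendix A.

**Theorem 1.** *Let $0<b\le1$ and $\kappa=A+H^2\min\{S,A\}$. Set $\gamma=\sqrt{\kappa L/(bSAK)}$ and $\eta=b\gamma/(16\kappa)$. With probability at least $1-7\delta$, Algorithm 1 satisfies*

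$$\mathrm{Regret}\le\tilde O\Big(\sqrt{S^2AH^3K}+\sqrt{\kappa SAH^2K/b}+S^3AH^3\Big).$$

*Proof sketch.* Let

$$W^\pi=\sum_x d^\pi(x)\sum_k\frac1{d_k(x)+\gamma}.$$

This quantity can be of order $HK/\gamma$, and bounding it directly leads to $K^{2/3}$. We cancel it instead.

**Term (i): Bias.** This term is of order $\gamma HSAK$ plus the total width of the occupancy bounds. We bound the width by $\tilde O(\sqrt{S^2AH^3K}+S^3AH^3)$. The reason is that all earlier transitions together carry at most $\ln S$ nats of information about the state at step $h$.

**Term (ii): OMD Analysis.** A pair that is likely to follow $x$ cannot be much rarer than $x$. So the policy-averaged second moment of $Q^k(x,\cdot)$ is $O(\kappa/(d_k(x)+\gamma))$, however rare the later states are. This contributes $8\eta\kappa W^\pi$.

**Term (iii): Optimism.** Every shifted cost is at least $b$. We spend half of the estimator's bias on concentration and keep the other half, which contributes $-\frac12b\gamma W^\pi$.

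With our choice of $\eta$, the two multiples of $W^\pi$ sum to zero. ∎

**Remark 6.1.** For $b=1$, the leading term is $\tilde O(\sqrt{S^2AH^4K})$ if $A\le H^2S$. This is the rate that Shani et al. proved for stochastic costs. If $S\ge HA$, it is $\tilde O(\sqrt{S^2AH^3K})$. The exponent of $K$ comes from the shift, and this last factor $\sqrt H$ comes from the width bound (Lemma 8).

**Remark 6.2.** If the original costs lie in $[b,1]$, Theorem 1 applies to POMD with no shift at all.

For the remaining shifts, a cruder argument gives the right rate.

**Proposition 1.** *Let $b\in[-1,1]$, $\gamma=K^{-1/3}$ and $\eta=K^{-2/3}/(2H)$. With probability at least $1-7\delta$,*

$$\mathrm{Regret}\le b^-HK+\tilde O\big(SAH^2K^{2/3}+S^3AH^3\big).$$

## 7 Lower Bounds on the Regret

With $\delta=1/K$ and $S,A,H$ fixed, Section 6 gives expected regret $\tilde O(\rho(b,K))$. The next theorem, proved in Appendix B, matches this for every $b$.

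**Theorem 2.** *Let $S=A=2$, $H=3$ and $\delta=1/K$, and let $K$ exceed an absolute constant. For every $b\in[-1,1]$ and all $\eta,\gamma>0$, there are a kernel and an adaptive adversary for which Algorithm 1 has*

$$\mathbb E\,\mathrm{Regret}\ge\rho(b,K)/\ln^3K.$$

*Proof sketch.* For negative $b$, an action can accumulate negative estimated costs until its alternative is never tried again. This gives regret $|b|K$ up to a logarithm.

For $b>-K^{-1/3}$, suppose that the regret is always at most some $R$ well below $K^{2/3}$. Two-armed instances force $\gamma\lesssim R/K$ and $1/R\lesssim\eta\lesssim R/K$.

We then hold one state on the comparator's path at visitation probability about $K^{-1/3}$. The comparator pays its cost later, at a frequently visited state. The noise at the rare state adds about $\eta K^{4/3}$ to the regret, and the shift removes about $b^+\gamma K^{4/3}$. Since $\eta K^{4/3}$ exceeds $R$, we need $b^+\gamma$ to be at least about $\eta$. This means that $R^2$ is at least about $K/b^+$. ∎

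**Remark 7.1.** The shift $b=-1$ amounts to applying the estimator to the rewards $1-c$. Thus the three equivalent descriptions $c-1$, $c$ and $c+1$ of one problem give POMD the regret exponents $1$, $2/3$ and $1/2$.

## 8 Discussion

**Bonuses vs. Penalties.** An explicit bonus increases the variance that it is meant to cancel, and Luo et al. (2021) introduced dilation to break this circularity. A positive shift has the same average effect as a bonus, but it acts as a penalty on the pairs just visited. The result is still an importance-weighted estimate of a cost in $[0,2]$, so the variance bound grows only by a constant factor.

**What Remains Open.** Theorem 2 concerns the dependence on $K$ and $b$, parameters that stay fixed during the run, and adaptive adversaries. We have not proved the same diagram for oblivious adversaries. Nor have we shown that the dependence of Theorem 1 on $S$, $A$ and $H$ is tight for POMD.

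## Appendix A: Upper Bounds

### A.1 Failure Events

Define $l_k$ in the same way as $u_k$, with the minimum over $\mathcal P_k$ in place of the maximum. Put

$$g_k(z)=\max\{\tilde c^k(z),0\}\in[0,2],\qquad \bar g_k(z)=\frac{g_k(z)I_k(z)}{w_k(z)+\gamma},\qquad Y_k=\sum_{h=1}^H\Big(1-\frac{l_k(z_h^k)}{u_k(z_h^k)+\gamma}\Big).$$

For a state $x$ at step $h$, put

$$X_k(x)=\sum_a\pi_k(a|x)\Big(2\sum_{j=h}^H\frac{P_k(z_j^k|x,a)}{w_k(z_j^k)+\gamma}\Big)^2,\qquad Z_k=\Big(2\sum_{j=1}^H\frac1{w_k(z_j^k)+\gamma}\Big)^2.$$

Then $Y_k\in[0,H]$ and $X_k(x),Z_k\in[0,4H^2/\gamma^2]$. The *good event* is the intersection of the following seven events.

- **(G1)** All episodes are valid.
- **(G2)** For all $z$: $\ \sum_k(\bar g_k(z)-g_k(z))\le-\frac\gamma2\sum_k\frac{g_k(z)}{w_k(z)+\gamma}+\frac{4L}\gamma$.
- **(G3)** For all $x$: $\ \sum_kX_k(x)\le2\sum_k\mathbb E_kX_k(x)+4H^2L/\gamma^2$.
- **(G4)** $\sum_kZ_k\le2\sum_k\mathbb E_kZ_k+4H^2L/\gamma^2$.
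- **(G5)** $\sum_kY_k\le2\sum_k\mathbb E_kY_k+HL$.
- **(G6)** $\sum_kN_k\le8HSAL$.
- **(G7)** $\sum_k\big(\tilde V^{k,\pi_k}(x_1)-\sum_h\tilde c^k(z_h^k)\big)\le H\sqrt{2KL}$.

Each fails with probability at most $\delta$. For (G1) this is our assumption, and for (G7) it is Azuma's inequality. For (G3)–(G5), use Lemma 7 and a union bound.

For (G6), apply Lemma 7 to $\sum_h1/n_k(z_h^k)\in[0,H]$. Its conditional mean is $N_k$, and its sum over $k$ is at most $HSA(2+\ln K)$.

For (G2), fix $z$ and let $\lambda=\gamma/4$, so that $\lambda\bar g_k\le1/2$. We have

$$\mathbb E_k\bar g_k=g_k-\frac{\gamma g_k}{w_k+\gamma},\qquad\lambda\,\mathbb E_k\bar g_k^2\le\frac{\gamma g_k}{2(w_k+\gamma)}.$$

Since $e^t\le1+t+t^2$ for $t\le1$, it follows that

$$\mathbb E_k\exp\Big(\lambda\Big(\bar g_k-g_k+\frac{\gamma g_k}{2(w_k+\gamma)}\Big)\Big)\le1.$$

Markov's inequality for the product over $k$, and a union bound over $z$, give (G2).

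### A.2 Regret Analysis

The proofs use Lemmas 2–4 below. On the good event these hold for all comparators $\pi$ simultaneously.

*Proof of Theorem 1.* We have $8\eta\kappa=b\gamma/2$ and $2\eta H^2\le\gamma$. Lemmas 3(a) and 4 therefore give

$$\text{(ii)}+\text{(iii)}\le\frac{H\ln A}\eta+\frac{5HL}\gamma\le\frac{21H\kappa L}{b\gamma}.$$

By the choice of $\gamma$, both $H\kappa L/(b\gamma)$ and $\gamma HSAK$ equal $\sqrt{\kappa SAH^2KL/b}$. Adding Lemma 2 completes the proof. ∎

*Proof of Proposition 1.* Here $2H\eta\le\gamma$. Add Lemmas 2, 3(b) and 4, drop the nonpositive multiple of $W^\pi$, and substitute the values of $\eta$ and $\gamma$. ∎

**Lemma 2** (Bias Term). *On the good event,*

$$\text{(i)}\le4\gamma HSAK+\tilde O\big(\sqrt{S^2AH^3K}+S^3AH^3\big).$$

*Proof.* The minimizers in the evaluation step form a kernel in $\mathcal P_k$. Let $\hat w_k$ be the occupancy measure of $\pi_k$ under this kernel. Then $l_k\le\hat w_k\le u_k$ and $V^k(x_1)=\sum_z\hat w_k(z)\hat c^k(z)$. Since $\tilde c^k\le2$,

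$$\sum_h\tilde c^k(z_h^k)-V^k(x_1)=\sum_h\tilde c^k(z_h^k)\Big(1-\frac{\hat w_k(z_h^k)}{u_k(z_h^k)+\gamma}\Big)\le2Y_k.$$

In a valid episode $w_k\le u_k$, so

$$\mathbb E_kY_k=\sum_zw_k(z)\frac{u_k(z)-l_k(z)+\gamma}{u_k(z)+\gamma}\le\sum_x\big(u_k(x)-l_k(x)\big)+\gamma HSA.$$

By Lemma 8, Cauchy–Schwarz and (G6),

$$\sum_{k,x}\big(u_k(x)-l_k(x)\big)\lesssim H\sqrt{SL\ln S}\,\sqrt{K\cdot HSAL}+H^2S^2L\cdot HSAL.$$

Now apply (G5) and (G7). ∎

**Lemma 3** (OMD Term). *On the good event:*

*(a) If $b\ge0$, then*
$$\text{(ii)}\le\frac{H\ln A}\eta+8\eta\kappa W^\pi+\frac{2\eta H^3L}{\gamma^2}.$$

*(b) If $2H\eta\le\gamma$, then*
$$\text{(ii)}\le\frac{H\ln A}\eta+\frac{8\eta H^3SAK}\gamma+\frac{4\eta H^3L}{\gamma^2}.$$

*Proof.* In a valid episode, $|\hat c^k(z)|\le2I_k(z)/(w_k(z)+\gamma)$.

(a) Here $Q^k\ge0$. Since $p\in\mathcal P_k$, backward induction shows that $Q^k$ is at most the $Q$-function of $\pi_k$ under $p$ and $\hat c^k$. Hence

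$$\sum_a\pi_k(a|x)Q^k(x,a)^2\le X_k(x).$$

Fix $x$ at step $h$. For any pair $z$ at a step $j\ge h$, we have $w_k(z)\ge d_k(x)P_k(z|x)$, and so

$$w_k(z)+\gamma\ge(d_k(x)+\gamma)\,P_k(z|x).$$

Put $T_j(a)=P_k(z_j^k|x,a)/(w_k(z_j^k)+\gamma)$. With $z$ ranging over the pairs at step $j$,

$$\mathbb E_k\sum_a\pi_k(a|x)T_j(a)^2\le\sum_z\frac{P_k(z|x)\max_aP_k(z|x,a)}{w_k(z)+\gamma}\le\frac{\sum_z\max_aP_k(z|x,a)}{d_k(x)+\gamma}.$$

The last numerator is at most $A$. For $j>h$ it is also at most $S$, because $P_k((y,a')|x,a)\le\pi_k(a'|y)$. Using $(\sum_{j\ge h}T_j)^2\le2T_h^2+2H\sum_{j>h}T_j^2$, we obtain

$$\mathbb E_kX_k(x)\le\frac{8\kappa}{d_k(x)+\gamma}.$$

Apply (2.3) with $\sigma=1/2$ at each state, and then (G3). Finally, sum with the weights $d^\pi(x)$, whose total is $H$.

(b) The function $Q^k$ is a $Q$-function for the costs $\hat c^k$ under some kernel, so $|Q^k(z)|\le\sum_j|\hat c^k(z_j^k)|$. Thus $Q^k(z)^2\le Z_k$ and $\eta|Q^k(z)|\le1$. Also,

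$$\mathbb E_kZ_k\le4H\sum_z\frac{w_k(z)}{(w_k(z)+\gamma)^2}\le\frac{4H^2SA}\gamma.$$

Apply (2.3) with $\sigma=1$, and then (G4). ∎

**Lemma 4** (Optimism Term). *On the good event,*

$$\text{(iii)}\le b^-HK-\tfrac12b^+\gamma W^\pi+\frac{4HL}\gamma.$$

*Proof.* Fix $z=(x,a)$. Validity gives

$$Q^k(z)-\langle p(\cdot|z),V^k\rangle\le\hat c^k(z)\le\bar g_k(z).$$

Moreover, $\tilde c^k(z)\ge g_k(z)-b^-$, $g_k(z)\ge b^+$ and $w_k(z)\le d_k(x)$. By (G2), the inner sum in (iii) is at most

$$b^-K-\frac{b^+\gamma}2\sum_k\frac1{d_k(x)+\gamma}+\frac{4L}\gamma.$$

Multiply by $w^\pi(z)$ and sum over $z$. ∎

## Appendix B: Lower Bounds

Throughout, $S=A=2$, $H=3$, $\delta=1/K$ and $K$ is large, so $L=\Theta(\ln K)$. All estimates are uniform in $b$, $\eta$ and $\gamma$.

*Proof of Theorem 2.* Suppose the expected regret is at most $R=\rho(b,K)/\ln^3K$ on every instance. If $b\le-K^{-1/3}$, this contradicts Lemma 5(d) below.

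Otherwise $b\ge-1/4$, $R\lesssim K^{2/3}L^{-3}$ and $b^+R^2\lesssim KL^{-6}$. Lemma 5(c) gives $\gamma\lesssim R/K$. Parts (a) and (b) then give $1/R\lesssim\eta\lesssim R/K$. Consequently,

$$K^{-2/3}L^3\lesssim\eta\lesssim K^{-1/3}L^{-3},\qquad\gamma\lesssim K^{-1/3}L^{-3},\qquad b^+\gamma\lesssim\eta L^{-6}.\tag{B.1}$$

Lemma 6 now gives an instance with expected regret $\gtrsim\eta K^{4/3}\gtrsim K^{2/3}L^3$. This exceeds $R$, a contradiction. ∎

### B.1 Two-Armed Instances

**Lemma 5.** *Suppose the expected regret is at most $R$ on every instance, where $R\ge2$. Let $\eta'=\eta/(1+\gamma)$. Then:*

- *(a) $R\gtrsim\min\{K,1/\eta'\}$.*
- *(b) If $b\ge-1/4$, then $R\gtrsim K\min\{1,\eta'\}$.*
- *(c) If $b\ge-1/4$, then $R\gtrsim K\min\{1,\gamma\}$.*
- *(d) If $b<0$, then $R\gtrsim|b|K/\ln K$.*

*Proof.* Let all transitions at each step lead to a single state, and let only step 3 carry costs. In valid episodes $u_k=1$ at the last state. There POMD is exponential weights on two arms, with the estimator $\tilde c^k(a)I_k(a)/(\pi_k(a)+\gamma)$. The two processes coincide with probability at least $1-1/K$, so this bandit algorithm has expected regret at most $R+2\le2R$.

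Let $q_k$ be the probability of arm 1, and let $\theta_k=\ln(q_k/(1-q_k))$. Then $\theta_1=0$ and

$$\theta_{k+1}-\theta_k=\eta\big(\hat c^k(2)-\hat c^k(1)\big).$$

(a) Use the costs $(0,1)$. We have $\mathbb E_k|\theta_{k+1}-\theta_k|\le4\eta'$. For $k\le1+1/(8\eta')$, Markov's inequality gives $|\theta_k|\le1$ with probability at least $1/2$. Each such episode contributes at least $1/8$ to the expected regret, and no episode contributes a negative amount.

(b) Charge $1$ to the more likely arm and $0$ to the other. The better arm has total cost at most $K/2$, so

$$\mathrm{Regret}\ge\sum_k|q_k-\tfrac12|\gtrsim\sum_k\min\{|\theta_k|,1\}.$$

With conditional probability at least $1/2$, the charged arm is played. In that case $|\theta_k|+|\theta_{k+1}|\ge3\eta'/4$. Summing over $k<K$ proves the claim.

(c) Use the costs $(1,\frac12)$. The expected regret is $\Sigma/2$, where $\Sigma=\mathbb E\sum_kq_k$. Put $\nu=(\frac12+b)\eta'>0$.

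The upward part of $\theta_{k+1}-\theta_k$ has conditional mean in $[\nu(1-q_k),\nu]$. Since $1+b\le3(\frac12+b)$, the downward part has conditional mean at most $3\nu(1+1/\gamma)q_k$. Hence

$$\mathbb E\theta_{K+1}\ge\nu\big(K-(4+3/\gamma)\Sigma\big).$$

For an upper bound, consider the last index $k$ with $\theta_k\le0$. The next step, if there is one, is at most $2\nu$. All later steps occur while $q_k>1/2$. Hence

$$\mathbb E\theta_{K+1}\le2\nu+\nu\sum_k\Pr(q_k>\tfrac12)\le2\nu(1+\Sigma).$$

Together these give $\Sigma\ge(K-2)/(6+3/\gamma)$.

(d) If $|b|\eta'K<20\ln K$, apply (a). Otherwise use the costs $(0,|b|)$ for $\lfloor K/4\rfloor$ episodes, and $(|b|,0)$ afterwards. The shifted costs are $(b,0)$ and then $(0,b)$.

In the first phase $\theta_k$ never decreases, and each play of arm 1 raises it by at least $|b|\eta'$. With probability $1-o(1)$ there are at least $K/10$ such plays. The phase then ends with $1-q_k\le K^{-2}$.

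In the second phase nothing changes until arm 2 is played, and with probability $1-o(1)$ it never is. The learner thus pays at least $(\frac34-o(1))|b|K$ in expectation, while arm 2 pays at most $|b|K/4$. ∎

### B.2 A Rarely Visited State

**Lemma 6.** *If $b\ge-1/4$ and (B.1) holds, then some instance has $\mathbb E\,\mathrm{Regret}\gtrsim\eta K^{4/3}$.*

*Proof.* Put $d_0=K^{-1/3}$, $\theta^*=\ln d_0$ and $\varepsilon=\eta/d_0$. By (B.1), both $\varepsilon$ and $\gamma/d_0$ are $O(L^{-3})$.

**The instance.** The initial state is $\mathsf o$. Step 2 has states $\mathsf r,\mathsf f$, and step 3 has states $\mathsf y,\mathsf y'$.

- From $\mathsf o$, action 1 leads to $\mathsf r$ and action 2 leads to $\mathsf f$.
- From $\mathsf r$, action 1 leads to $\mathsf y$ and action 2 leads to $\mathsf y'$.
- From $\mathsf f$, either action leads to $\mathsf y$ with probability $1/4$ and to $\mathsf y'$ otherwise.

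Let $\theta_k$ and $\phi_k$ be the log-odds of action 1 at $\mathsf o$ and at $\mathsf r$. The costs are

$$c^k(\mathsf y,\cdot)=\tfrac12,\qquad c^k(\mathsf r,2)=\mathbf 1\{\phi_k<0\},\qquad c^k(\mathsf o,2)=\mathbf 1\{\theta_k<\theta^*\},$$

and zero elsewhere. The comparator always plays action 1 and pays $1/2$ per episode.

Let $\tau$ be the first episode $k$ in which one of the following occurs, or $K+1$ if there is none:

- episode $k$ is not valid;
- $\sum_{j\le k}N_j>96L$, so that (G6) fails;
- $(\theta_k,\phi_k)$ lies outside the box $[\theta^*-1,1]\times[-\frac15,\frac15]$.

Whether $k<\tau$ is determined before episode $k$. Put $\xi_k=\sqrt{LN_k/d_0}$. Then

$$\sum_{k<\tau}\xi_k^2\lesssim L^2/d_0,\qquad\sum_{k<\tau}\xi_k\lesssim LK^{2/3}.\tag{B.2}$$

**Step 1: size and bias of the estimates.** Let $k<\tau$. Then $\pi_k(1|\mathsf r)\in[0.45,0.55]$, and each of $\mathsf f,\mathsf y,\mathsf y'$ has $d_k\ge1/16$. The four pairs at $\mathsf o$ and $\mathsf r$ have $w_k\gtrsim d_k(\mathsf r)\gtrsim d_0$. Since $u_k\ge d_k$, we have $|V^k|=O(1)$ at $\mathsf f,\mathsf y,\mathsf y'$. At the four pairs,

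$$|Q^k(z)|\lesssim1+\frac{\mathbf 1\{\text{episode }k\text{ visits }\mathsf r\}}{d_k(\mathsf r)}.\tag{B.3}$$

In particular, $\mathbb E_k|V^k(x)|=O(1)$ at all five states.

By (2.2), $e_k(z)\lesssim\sqrt{LN_k/w_k(z)}$. By identity (C.1) in Appendix C, every state satisfies

$$u_k(x)-d_k(x)\le\sum_zw_k(z)e_k(z)\lesssim\sqrt{LN_k}.$$

The transitions from $\mathsf o$ are deterministic, so (2.1) gives the stronger bound $u_k(\mathsf r)-d_k(\mathsf r)\lesssim LN_k$. Since $1-d_k/u_k\le1$, we conclude that $1-d_k(x)/u_k(x)=O(\xi_k)$ at all five states.

It follows that the mean Bellman residual satisfies

$$\beta_k(z):=\mathbb E_k\big[Q^k(z)-\tilde c^k(z)-\langle p(\cdot|z),V^k\rangle\big]=-\frac{\gamma\,\tilde c^k(z)}{u_k(z)+\gamma}+O\big(\xi_k+e_k(z)\big).$$

Hence $\sum_zw_k(z)|\beta_k(z)|\lesssim\gamma+\xi_k$, and $|\beta_k(z)|\lesssim\gamma/d_0+\xi_k$ at the four pairs. The difference $\mathbb E_kQ^k-\tilde Q^{k,\pi_k}$ is the $Q$-function of $\pi_k$ for the costs $\beta_k$. Therefore

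$$|\mathbb E_kQ^k(z)-\tilde Q^{k,\pi_k}(z)|\lesssim\gamma/d_0+\xi_k\quad\text{at the four pairs},\tag{B.4}$$

$$|\mathbb E_kV^k(x)-\tilde V^{k,\pi_k}(x)|\lesssim\gamma+\xi_k\quad\text{for }x\in\{\mathsf o,\mathsf y\}.\tag{B.5}$$

The comparator's pairs $(\mathsf o,1)$ and $(\mathsf r,1)$ have shifted cost exactly $b$. So

$$\beta_k(\mathsf o,1)+\beta_k(\mathsf r,1)\ge-O\big(b^+\gamma/d_0+\xi_k\big).\tag{B.6}$$

**Step 2: the adversary controls the policy.** Each log-odds changes by $\eta(Q^k(\cdot,2)-Q^k(\cdot,1))$. For $k<\tau$, the true unshifted $Q$-values are as follows.

| State | Action 1 | Action 2 |
|---|---|---|
| $\mathsf r$ | $1/2$ | $\mathbf 1\{\phi_k<0\}$ |
| $\mathsf o$ | in $[0.225,\,0.775]$ | $1/8+\mathbf 1\{\theta_k<\theta^*\}$ |

Call $k<\tau$ *accurate* if $\xi_k\le c_1$, where $c_1$ is a small constant. In an accurate episode $u_k(\mathsf r)\le2d_k(\mathsf r)$. By (B.4), $\phi_k$ then has drift at least $\eta/20$ if $\phi_k<0$, and at most $-\eta/20$ otherwise. The same holds for $\theta_k-\theta^*$.

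By (B.2), the number $m$ of inaccurate episodes is $O(L^2/d_0)$. Thus $m=o(K)$ and $\eta m=O(\varepsilon L^2)=o(1)$.

Let $D_k$ be any one of $\pm\phi_k$ and $\pm(\theta_k-\theta^*)$. By (B.3), its increments before $\tau$ are $O(\varepsilon)$ and have conditional mean absolute value $O(\eta)$. Their conditional second moments are therefore $O(\varepsilon\eta)$.

Let $M_k$ be the martingale part of $D_k$, and let $\lambda=c_2/\varepsilon$ for a small constant $c_2$. By $e^t\le1+t+t^2$, the process $\exp(\lambda M_k-\lambda\eta k/40)$, stopped at $\tau$, is a supermartingale. Markov's inequality and a union bound show that, with probability at least $1-1/K$,

$$M_k-M_j\le\eta(k-j)/40+O(\varepsilon L)\quad\text{for all }j\le k\le\tau.$$

On this event, whenever $D_j,\dots,D_{k-1}$ are all positive,

$$D_k\le D_j-\eta(k-j)/40+O(\eta m+\varepsilon L).$$

A maximal positive stretch starts either at $j=1$ or with $D_j=O(\varepsilon)$. Hence

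$$D_k\le\max\{0,\;D_1-\eta(k-1)/40\}+o(1)\quad\text{for all }k\le\tau.$$

Applied to all four choices of $D_k$, this shows that the box is not left at time $\tau$. With (G1) and (G6), it gives $\Pr(\tau\le K)=O(1/K)$. It also shows that, with probability $1-O(1/K)$, we have $\theta_k\le\theta^*+1$ in all but $O(L/\eta)=o(K)$ episodes.

Next, $\mathbb E\phi_\tau=O(1)=o(\eta K)$. The drift of $\phi_k$ is at most $-\eta/20$ in accurate episodes with $\phi_k\ge0$, and is $O(\eta)$ in all others. So the expected number of episodes $k<\tau$ with $\phi_k<0$ is $\gtrsim K$.

Call an episode *active* if it is accurate, $\phi_k<0$ and $\theta_k\le\theta^*+1$. We have shown that the expected number of active episodes is $\gtrsim K$.

**Step 3: the regret.** By (B.5) and (B.6), the regret against the comparator in an episode $k<\tau$ is

$$
\begin{aligned}
\tilde V^{k,\pi_k}(\mathsf o)-2b-\tilde V^{k,\pi_k}(\mathsf y)
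&\ge\mathbb E_k\big[V^k(\mathsf o)-2b-V^k(\mathsf y)\big]-O(\gamma+\xi_k)\\
&\ge\sum_{x\in\{\mathsf o,\mathsf r\}}\mathbb E_k\big[V^k(x)-Q^k(x,1)\big]-O\Big(\gamma+\frac{b^+\gamma}{d_0}+\xi_k\Big).
\end{aligned}
$$

The update rule gives the identity

$$\eta\big(V^k(x)-Q^k(x,1)\big)=\ln\frac{\pi_{k+1}(1|x)}{\pi_k(1|x)}+G_k(x),$$

where

$$G_k(x)=\ln\sum_a\pi_k(a|x)e^{-\eta(Q^k(x,a)-V^k(x))}\ge0$$

by Jensen's inequality. Summed over $k<\tau$, the logarithms telescope to at least $-O(L)$, because $(\theta_\tau,\phi_\tau)$ is within $O(\varepsilon)$ of the box.

At $\mathsf r$, both actions have probability at least $0.45$, and $\eta|Q^k(\mathsf r,2)-Q^k(\mathsf r,1)|\le1$. Taylor's theorem gives

$$G_k(\mathsf r)\gtrsim\eta^2\big(Q^k(\mathsf r,2)-Q^k(\mathsf r,1)\big)^2.$$

In an active episode, $\tilde c^k(\mathsf r,2)\ge3/4$ and $u_k(\mathsf r,2)+\gamma\lesssim d_0$. The pair $(\mathsf r,2)$ is visited with probability $\gtrsim d_0$. When it is visited, $Q^k(\mathsf r,2)-Q^k(\mathsf r,1)\gtrsim1/d_0$. Thus $\mathbb E_kG_k(\mathsf r)\gtrsim\eta^2/d_0$ in every active episode.

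Episodes from $\tau$ onward contribute at least $-O(1)$ in expectation. Summing over episodes and using (B.2), we get, for a constant $c_3>0$,

$$\mathbb E\,\mathrm{Regret}\ge c_3\,\eta K^{4/3}-O\Big(\frac L\eta+\gamma K+b^+\gamma K^{4/3}+LK^{2/3}\Big).$$

By (B.1), each subtracted term is $o(\eta K^{4/3})$. ∎

## Appendix C: Useful Lemmas

The first lemma is standard.

**Lemma 7.** *Let $U_k\in[0,M]$ be determined by the end of episode $k$, and let $t>0$. Each of the following holds with probability at least $1-e^{-t}$:*

$$\sum_kU_k\le2\sum_k\mathbb E_kU_k+Mt,\qquad\sum_k\mathbb E_kU_k\le2\sum_kU_k+2Mt.$$

*Proof.* For $v\in[0,1]$ we have $e^v\le1+2v$ and $e^{-v}\le1-v/2$. Hence $\exp((U_k-2\mathbb E_kU_k)/M)$ and $\exp((\frac12\mathbb E_kU_k-U_k)/M)$ have conditional means at most $1$. Apply Markov's inequality to their products over $k$. ∎

The second lemma sharpens Lemma 4 of Jin et al. (2020). The expansion into first- and second-order terms is theirs. Centering the first-order term and bounding it by an entropy saves a factor $\sqrt H$.

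**Lemma 8** (Width of the Occupancy Bounds). *In a valid episode,*

$$\sum_x\big(u_k(x)-l_k(x)\big)\lesssim H\sqrt{SLN_k\ln S}+H^2S^2LN_k.$$

*Proof.* We omit the index $k$. Fix a step $h$, a state $y$ at that step, and $\hat p\in\mathcal P$. Hats denote probabilities under $\pi_k$ and $\hat p$. Below, $z$ and $z'$ range over pairs before step $h$, and $x'$ ranges over the states at the step after $z$.

Replacing $\hat p$ by $p$ one step at a time gives

$$\hat d(y)-d(y)=\sum_{z,x'}w(z)\,(\hat p-p)(x'|z)\,\hat P(y|x').\tag{C.1}$$

The same identity, started from $x'$, gives

$$|\hat P(y|x')-P(y|x')|\le\sum_{z'}P(z'|x')e(z').$$

Since $\sum_{x'}(\hat p-p)(x'|z)=0$, we may subtract $P(y|z)$ from $\hat P(y|x')$ in (C.1). Therefore

$$|\hat d(y)-d(y)|\le\sum_{z,x'}w(z)\epsilon(x'|z)\,\big|P(y|x')-P(y|z)\big|+J,\tag{C.2}$$

where

$$J=\sum_{z,x',z'}w(z)\,\epsilon(x'|z)\,P(z'|x')\,e(z').$$

The right side of (C.2) does not depend on $\hat p$, so $u(y)-l(y)$ is at most twice that side.

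**Second-order term.** By (2.1), the bound $e\le2$ and the AM–GM inequality,

$$\epsilon(x'|z)\,e(z')\lesssim p(x'|z)\,e(z')^2+L/n(z).$$

When $z$ ranges over a single step preceding that of $z'$, we have $\sum_{z,x'}w(z)p(x'|z)P(z'|x')=w(z')$. Also $\sum_{z'}P(z'|x')\le H$. With (2.2), this gives

$$J\lesssim H\sum_{z'}w(z')e(z')^2+HSLN\lesssim HSLN.$$

**First-order term.** Let $\Delta(z,x')=\sum_y|P(y|x')-P(y|z)|\le2$, where $y$ ranges over the states at step $h$. By Cauchy–Schwarz,

$$\sum_{z,x'}w(z)\epsilon(x'|z)\Delta(z,x')\lesssim\sqrt{SLN}\,\Big(\sum_{z,x'}w(z)p(x'|z)\Delta(z,x')^2\Big)^{1/2}+SLN.$$

Let $x_j$ and $z_j$ be the state and pair at step $j$ of a trajectory drawn from $\pi_k$ and $p$. Let $\mathrm{Ent}$ denote Shannon entropy and $\mathrm I$ mutual information. Pinsker's inequality and the Markov property give, for $j<h$,

$$
\begin{aligned}
\tfrac12\,\mathbb E\,\Delta(z_j,x_{j+1})^2&\le\mathrm I(x_h;x_{j+1}\mid z_j)\\
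&=\mathrm{Ent}(x_h|z_j)-\mathrm{Ent}(x_h|x_{j+1})\\
&\le\mathrm{Ent}(x_h|x_j)-\mathrm{Ent}(x_h|x_{j+1}).
\end{aligned}
$$

The last expression telescopes over $j<h$ to $\mathrm{Ent}(x_h)\le\ln S$. Hence

$$\sum_{z,x'}w(z)p(x'|z)\Delta(z,x')^2\le2\ln S.$$

Summing (C.2) over the $S$ states at step $h$ now gives

$$\sum_y\big(u(y)-l(y)\big)\lesssim\sqrt{SLN\ln S}+HS^2LN.$$

Summing over $h$ completes the proof. ∎
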